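# A POLYNOMIAL-TIME SAMPLING THEOREM FOR PERIODIC ALGEBRAIC PULSE STREAMS NEAR THE RATE OF INNOVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The annihilating filter recovers weighted Diracs from one lowpass sample per degree of freedom, but on more structured signals it oversamples by a constant factor. We bring this factor arbitrarily close to one for periodic streams of Diracs and their derivatives, whose pulses have free positions and come from any fixed finite collection of semialgebraic families. Fix $\varepsilon>0$ and let $N$ be large. Almost every such stream with $\rho\le(1-\varepsilon)N$ degrees of freedom is reconstructed from $N$ uniform sinc samples in polynomially many exact arithmetic operations. If $E$ samples are arbitrarily wrong and $\rho+E\le(1-\varepsilon)N$, it is recovered within a list of polynomial size, whereas no finite list suffices when $\rho+E>N$. The result covers Diracs with amplitudes in a fixed finite alphabet, multilevel signals, and piecewise polynomials of fixed degree.

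## 1. INTRODUCTION

A sampling theorem says how many samples determine a signal and how to compute the signal from them. Vetterli, Marziliano and Blu [1, 2] proposed that the right number of samples for a parametric signal is its number of degrees of freedom. They proved this for weighted Diracs and nonuniform splines, using the sinc kernel and an annihilating filter.

For other classes the filter falls short of this count. A signal with $K$ polynomial pieces of degree $R$ has $K(R+2)$ degrees of freedom, yet the filter needs about $2K(R+1)$ samples. A stream of $K$ Diracs whose amplitudes belong to a known finite alphabet has $K$ degrees of freedom, yet the filter needs about $2K$. Each wrong sample costs two further samples. In all three cases, the filter achieves linearity by ignoring a nonlinear constraint.

Amplitudes $\pm1$, and hence bilevel signals, are a classical exception [3]. Local invertibility at the minimal number of measurements is studied in [4]. Reconstruction near that number has relied on solving polynomial systems in $K$ or more unknowns [5, 6], or on descent methods that assume stable injectivity on the whole class [7].

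We therefore ask: can every algebraic constraint on the pulses be converted into a saving of samples, with the sinc kernel and in polynomial time?

We show that it can, up to a factor $1+\varepsilon$, for every fixed model in the sense of Definition 1. The table gives three instances, with additive constants omitted. In its last column, recovery is unique for almost every signal when there are no errors, and is up to a list otherwise.

| Signal | Unknowns | Annihilating filter | This paper |
|---|---|---|---|
| $K$ Diracs, fixed finite alphabet | $K$ | $2K$ | $(1+\varepsilon)K$ |
| $K$ weighted Diracs, $E$ wrong samples | $2K+E$ | $2K+2E$ | $(1+\varepsilon)(2K+E)$ |
| $K$ pieces of fixed degree $R$ | $K(R+2)$ | $2K(R+1)$ | $(1+\varepsilon)K(R+2)$ |

We replace the annihilating filter by a nonlinear differential equation computed from the samples. The plan of interpolating an equation and then solving it comes from list decoding [8, 9]. The closest work is that of Brakensiek, Chen, Putterman, Zhang and Zheng [10], who used unobserved derivatives to decode Reed–Solomon codes up to capacity; see also [11]. Our count uses the concentration of the degree of a differential monomial. Estimates of this kind appear in [10] and earlier in the work of Demailly [12].

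In decoding, the unknown positions lie in a known finite set, and conditions are imposed at each of them. We treat wrong samples in the same way. Our pulses, however, move in a continuum and obey nonlinear constraints. The new step is to show that each such pulse can be charged just the dimension of its family.

After the definitions, Section 3 constructs the equation and Section 4 solves it. Section 5 proves uniqueness, and Section 6 treats particular signal classes.

## 2. DEFINITIONS

All signals are real and have period 1. Let $N=2M+1$ and let $\varphi(t)=N^{-1}\sum_{|m|\le M}e^{2\pi imt}$ be the periodic sinc kernel. The samples of $w$ are

$$(\Pi w)[n]=\langle w(t),\varphi(t-n/N)\rangle,\qquad n=0,\dots,N-1. \tag{1}$$

Their discrete Fourier transform consists of the Fourier coefficients $\hat w[m]$, $|m|\le M$. Thus $\Pi w=0$ exactly when $w$ annihilates all trigonometric polynomials of degree at most $M$.

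A *pulse* at $t_0$ is a finite sum $\sum_s a_s\delta^{(s)}(t-t_0)$. Its *order* is the largest $s$ with $a_s\ne0$. A *stream* is a finite sum of nonzero pulses at distinct positions. We fix $S$ and identify a pulse of order less than $S$ with the point $(e^{2\pi it_0},a)$ of $\mathbb R^2\times\mathbb R^S$.

**Definition 1.** A *dictionary* is a finite collection of disjoint sets $A_1,\dots,A_J$ of nonzero pulses of order less than $S$. Each $A_\lambda$ is a semialgebraic real-analytic manifold of dimension $d_\lambda$, and its pulses have a common order. Positions are free, in the sense that $A_\lambda$ has local analytic coordinates $(t_0,b)$ with $b\in\mathbb R^{d_\lambda-1}$.

A stream with pulses from $A_{\lambda_1},\dots,A_{\lambda_K}$ has *pattern* $(\lambda_1,\dots,\lambda_K)$ and rate of innovation $\rho=\sum_k d_{\lambda_k}$. "Almost every" refers to Lebesgue measure in the local coordinates of a fixed pattern.

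**Example 1.** For a finite alphabet of nonzero reals, let $A_\lambda$ consist of the Diracs whose amplitude is the $\lambda$th letter. Then $\rho=K$.

**Example 2.** The *full dictionary* has one set for each $s<S$, consisting of all pulses of order $s$. That set has dimension $s+2$.

A *spike* is a nonzero multiple of $\delta(t-n/N)$. It changes sample $n$ and no other, so spikes represent wrong samples.

**Definition 2.** A spike has label $*$ and cost $d_*=1$. Any other pulse in $A_\lambda$ has label $\lambda$ and cost $d_\lambda$. An *explanation* of $y\in\mathbb R^N$ is a stream $w$ of labelled pulses with $\Pi w=y$. Its pattern is its list of labels, and its *cost* is the sum of their costs. It is *isolated* if it lies on no nonconstant path of explanations of $y$ with the same pattern.

Paths are continuous in the positions and amplitudes. Throughout, the dictionary and $\varepsilon\in(0,1)$ are fixed, and implied constants may depend on them.

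Running time counts exact arithmetic operations and comparisons of real numbers. The numbers $\pi$ and $e^{2\pi i/N}$ and the constants defining the dictionary are available. As with the annihilating filter, outputs are specified through roots of univariate polynomials.

## 3. A NONLINEAR ANNIHILATING FILTER

### 3.1. The Generating Function

Write $\theta=z\,d/dz$. To a stream $w$ with pulses $(z_k,a_k)$ we attach the rational function

$$r(z)=\sum_k\sum_s a_{k,s}(2\pi i\theta)^s\frac1{1-z/z_k}. \tag{2}$$

It vanishes at infinity, and a pulse of order $s$ gives a pole of order $s+1$. It equals $\sum_{m\ge0}\hat w[m]z^m$ inside the unit circle and $-\sum_{m<0}\hat w[m]z^m$ outside.

Given $y$, let $F_0$ and $F_\infty$ be these two series cut off at $|m|\le M$, with the discrete Fourier transform of $y$ in place of $\hat w$. Then $\Pi w=y$ if and only if

$$r-F_0=O(z^{M+1})\ \text{ at }0,\qquad r-F_\infty=O(z^{-M-1})\ \text{ at }\infty. \tag{3}$$

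For $y=0$ this gives $N+1$ zeros. A nonzero rational function has as many poles as zeros, which yields a standard fact.

**Lemma 1.** *If the orders $s_k$ of the pulses of a stream $w$ satisfy $\sum_k(s_k+1)\le N$, and $\Pi w=0$, then $w=0$.*

Near a labelled pulse $(\zeta,a)$, put $z=\zeta e^\tau$. Then $\theta=d/d\tau$ and

$$r=\sum_{j\ge-S}c_j\tau^j,\qquad c_{-s-1}=-(-2\pi i)^s s!\,a_s\quad(0\le s<S). \tag{4}$$

For each label $\lambda$, let $V_\lambda\subset\mathbb C\times\mathbb C^S$ be the Zariski closure of the points $(\zeta,c_{-S},\dots,c_{-1})$ obtained in this way. Let $H_\lambda(D,n)$ be the dimension of the space of restrictions to $V_\lambda$ of polynomials of degree at most $D$ in $\zeta$ and total degree at most $n$ in the other coordinates. We claim that

$$H_\lambda(D,n)\le C\big[(D+1)(n+1)^{d_\lambda-1}+N(n+1)^{d_\lambda}\big], \tag{5}$$

with $C$ independent of $D$, $n$ and $N$.

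The set $V_*$ consists of $N$ lines on which $\zeta$ is constant, so $H_*\le N(n+1)$.

Every other $V_\lambda$ is independent of $N$. It has dimension at most $d_\lambda$, because a semialgebraic set and its Zariski closure have the same dimension [13, §2.8]. For large $D$ and $n$, the function $H_\lambda$ equals the bigraded Hilbert polynomial of the closure of $V_\lambda$ in $\mathbb P^1\times\mathbb P^S$, whose total degree is at most $d_\lambda$ [14]. This polynomial is at most linear in $D$, since $H_\lambda\le(D+1)(n+1)^S$. As $H_\lambda$ is nondecreasing in both arguments, (5) follows.

### 3.2. Conditions on the Filter

We seek a polynomial in $r,\theta r,\theta^2r,\dots$ in which most of each pole cancels, wherever that pole lies. For instance, if $r=1/\tau+O(1)$, then $\theta r+r^2$ has at most a simple pole.

Put $\eta=\varepsilon/4$. We shall choose a small $h>0$, with $\eta\log(1/h)\ge2$, and an integer $B$. Both will be independent of $N$. Set

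$$\ell=\frac{\log(1/h)}h,\qquad L=\lfloor(1-\eta)\ell\rfloor,\qquad D+1=(N+1)\lceil\eta\ell\rceil. \tag{6}$$

Introduce variables $Y_0,Y_1,\dots$, and give both $Y_j$ and $c_j$ the weight $j+S+1$. All weights are then positive integers. Consider complex polynomials $\Omega(z,Y)$ of degree at most $D$ in $z$ and weight at most $B$ in $Y$, and write

$$\Omega[r]=\Omega(z,r,\theta r,\theta^2r,\dots).$$

We impose two families of homogeneous linear conditions on $\Omega$.

**(P)** Substitute $z=\zeta e^\tau$ and the series (4), with $\zeta$ and all the $c_j$ as indeterminates. For every label $\lambda$ and every integer $n>(d_\lambda+\eta)\ell$, the coefficient of $\tau^{-n}$ in $\Omega[r]$ vanishes on $V_\lambda$, identically in $c_0,c_1,\dots$.

**(Z)** For every monomial $Y^\alpha$ of degree less than $L$, its coefficient in $\Omega\big(z,(Y_j+\theta^jF_0)_j\big)$ is divisible by $z^{(M+1)L}$. Its coefficient in $z^{-D}\Omega\big(z,(Y_j+\theta^jF_\infty)_j\big)$, which is a polynomial in $1/z$, is divisible by $z^{-(M+1)L}$.

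Suppose that these conditions hold, and let $r$ belong to an explanation of cost at most $(1-\varepsilon)N$. By (P), the number of poles of $\Omega[r]$ in $\mathbb C\setminus\{0\}$, counted with multiplicity, is at most

$$(1+\eta)(1-4\eta)N\ell<(1-3\eta)N\ell. \tag{7}$$

Now put $Y_j=\theta^j(r-F_0)$ in the first expansion of (Z). Each $Y_j$ is $O(z^{M+1})$ by (3). Hence the terms of degree at least $L$ are $O(z^{(M+1)L})$, and (Z) gives the same bound for the other terms. So $\Omega[r]$ vanishes to order at least $(M+1)L$ at $0$.

In the same way, its order of vanishing at infinity is at least $(M+1)L-D$. The sum of these two orders is at least

$$(N+1)L-D>(N+1)\big((1-2\eta)\ell-2\big)\ge(1-3\eta)N\ell.$$

This exceeds (7). Therefore $\Omega[r]=0$.

### 3.3. Existence of the Filter

It remains to choose $h$ and $B$ so that there are fewer independent conditions than unknowns.

Let $p(B)$ be the number of monomials $Y^\alpha$ of weight at most $B$, and let $p_L(B)$ count those among them of degree less than $L$. There are $(D+1)p(B)$ unknowns.

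The substitutions in (Z) do not increase weight. The number of conditions in (Z) is thus at most

$$(N+1)L\,p_L(B)\le(D+1)\,p_L(B)/\eta.$$

To count (P), give $\tau$ the weight $-1$. Every term $c_l\tau^{l-j}$ of $\theta^jr$ then has weight $j+S+1$, which is the weight of $Y_j$. Multiplication by a power of $e^\tau$ can only raise the exponent of $\tau$. Consequently, the coefficient of $\tau^{-n}$ in $\Omega[r]$ has degree at most $D$ in $\zeta$ and *weight at most $B-n$ in the $c_j$*.

Expand this coefficient in monomials $c^\alpha$ in $c_0,c_1,\dots$. The coefficient of $c^\alpha$ has degree at most $B-n-\operatorname{wt}\alpha$ in $c_{-S},\dots,c_{-1}$. Making it vanish on $V_\lambda$ takes at most $H_\lambda(D,B-n-\operatorname{wt}\alpha)$ independent conditions.

By (6), $N\le h(D+1)$. Hence (5) shows that label $\lambda$ contributes at most $(D+1)\gamma_\lambda(B)$ independent conditions, where

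$$\gamma_\lambda(B)=\sum_{n>(d_\lambda+\eta)\ell}\ \sum_\alpha g_\lambda(B-n-\operatorname{wt}\alpha).$$

Here $g_\lambda(n)=C[(n+1)^{d_\lambda-1}+h(n+1)^{d_\lambda}]$ for $n\ge0$, and $g_\lambda(n)=0$ for $n<0$. It suffices to find $h$ and $B$ with

$$\frac{p_L(B)}\eta+\sum_\lambda\gamma_\lambda(B)<p(B). \tag{8}$$

This inequality does not involve $N$. We prove it by averaging over $B$.

Put $q=e^{-h}$ and

$$Z=\sum_\alpha q^{\operatorname{wt}\alpha}=\prod_{j>S}(1-q^j)^{-1}.$$

Then $\sum_Bp(B)q^B=Z/(1-q)$. Since $q^\ell=h$ and $\sum_ng_\lambda(n)q^n=O(h^{-d_\lambda})$ as $h\to0$, we have

$$\sum_B\gamma_\lambda(B)q^B\le\frac{h^{d_\lambda+\eta}}{1-q}\,Z\sum_ng_\lambda(n)q^n=O(h^\eta)\,\frac Z{1-q}. \tag{9}$$

Next choose a monomial at random, with probability $q^{\operatorname{wt}\alpha}/Z$. Its exponents are independent geometric variables. The exponent of the variable of weight $j$ has mean and variance

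$$\frac1{e^{hj}-1}\ge\frac1{hj}-\frac12,\qquad \frac1{4\sinh^2(hj/2)}\le\frac1{(hj)^2}.$$

Summing the means over $S<j\le1/h$ shows that the expected degree is at least $\ell-O(1/h)$. The variance of the degree is at most $2/h^2$. Chebyshev's inequality now gives

$$\sum_Bp_L(B)q^B=\Pr(\deg<L)\,\frac Z{1-q}=O\!\left(\frac1{\log^2(1/h)}\right)\frac Z{1-q}. \tag{10}$$

For small $h$, (9) and (10) show that the left side of (8), summed against $q^B$, is smaller than the right side summed against $q^B$. So (8) holds for some $B$. We fix this $h$ and $B$.

The resulting linear system has $O(N)$ unknowns and can be written down in polynomial time. For (P), reduce modulo a fixed degree-compatible Gröbner basis of the ideal of $V_\lambda$. For spikes, use the relations $\zeta^N=1$ and $c_{-2}=\dots=c_{-S}=0$. We have proved the following.

**Proposition 1.** *From any $y\in\mathbb R^N$ one can compute, in polynomial time, a nonzero polynomial $\Omega(z,Y)$ of degree $O(N)$ in $z$ and bounded weight in $Y$ such that $\Omega[r]=0$ for every explanation of $y$ of cost at most $(1-\varepsilon)N$.*

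## 4. RECONSTRUCTION ALGORITHM

The equation $\Omega[r]=0$ has bounded order. We use it to replace the unknown pulse parameters by a bounded number of initial values.

### 4.1. Solving the Equation

We follow the power series method of [9], but keep the initial values as unknowns. For a related treatment in decoding, due to Dao, Kominers and Thaler, see the account in [15].

Rewrite the equation with ordinary derivatives, as $G_0(z,r,r',\dots)=0$. This change of variables is triangular and invertible over $\mathbb C(z)$, so $G_0\ne0$. Obtain $G_{j+1}$ by differentiating $G_j$ with respect to the $Y$-variable of highest index that occurs in it. After a bounded number of steps we reach a nonzero polynomial in $z$ alone.

Let $r$ belong to a nonzero explanation of cost at most $(1-\varepsilon)N$. There are consecutive members $G$ and $H=\partial G/\partial Y_k$ of this chain such that $G$ vanishes on $r$ and $H$ does not. The rational function $H(z,r,r',\dots)$ has $O(N)$ zeros. It is therefore nonzero at some integer $\xi$ with $2\le\xi\le C'N$, where $C'$ is a constant. Note that $r$ is regular at $\xi$. Put

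$$u=(r(\xi),\dots,r^{(k)}(\xi))\in\mathbb C^{k+1}.$$

Define the derivations

$$\mathcal D_0=\frac\partial{\partial z}+\sum_{j<k}Y_{j+1}\frac\partial{\partial Y_j},\qquad \mathcal D=\mathcal D_0-\frac{\mathcal D_0G}H\,\frac\partial{\partial Y_k}.$$

Differentiating $G=0$ along $r$ gives $r^{(k+1)}=-\mathcal D_0G/H$. Hence

$$r^{(n)}(\xi)=(\mathcal D^nY_0)(\xi,u)\qquad(n\ge0).$$

By induction, $H^{2n}\mathcal D^nY_0$ is a polynomial of degree $O((n+1)N)$. The Taylor coefficients $\beta_n$ of $r$ at $\xi$, for $n\le2SN$, are thus rational functions of $u$ that can be computed in polynomial time.

Write $r=P/Q$ in lowest terms, with $Q=\sum_{j=0}^d q_j(z-\xi)^j$ and $q_0=1$. Then $\deg P<d=\deg Q\le SN$, and

$$\sum_{j=0}^dq_j\beta_{n-j}=0,\qquad d\le n<2d. \tag{11}$$

This square system for $q_1,\dots,q_d$ is nonsingular. Indeed, any solution $\tilde Q$ gives a polynomial $\tilde P$ of degree less than $d$ with $\tilde Qr-\tilde P=O((z-\xi)^{2d})$. The polynomial $\tilde QP-\tilde PQ$ has degree less than $2d$, so it vanishes. Thus $Q$ divides $\tilde Q$, and $\tilde Q=Q$.

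Cramer's rule now expresses $Q$, and then $P$, as rational functions of $u$ of polynomial degree. Since $u$ has boundedly many coordinates, the determinants can be computed in polynomial time by evaluation and interpolation.

We try every $G$, $\xi$ and $d$, discarding a choice if a denominator vanishes identically. This proves the next statement.

**Proposition 2.** *One can compute, in polynomial time, polynomially many rational families $u\mapsto r_u=P_u/Q_u$ that together contain the generating function of every nonzero explanation of cost at most $(1-\varepsilon)N$. Each family has boundedly many complex parameters and polynomial degree.*

### 4.2. Selecting the Explanations

We use cylindrical algebraic decomposition [16, Chapters 5 and 11]. Suppose we are given polynomially many real polynomials of polynomial degree in a bounded number of variables. In polynomial time, this method partitions the space into path-connected cells on which all the polynomials have constant sign, and finds a point in each cell. Each cell is a continuous graph, or a band between such graphs, over a cell of a decomposition in one variable fewer.

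Fix one family from Proposition 2. Let $U$ be the set of $u$ for which the family is defined, $P_u$ and $Q_u$ are coprime, $\deg Q_u=d$, $Q_u(0)\ne0$, and $r_u$ satisfies (3). Put

$$X=\{(u,z):u\in U,\ Q_u(z)=0\}.$$

For each label $\lambda$, let $X_\lambda$ consist of the $(u,z,a)$ such that $u\in U$, the pulse $(z,a)$ has label $\lambda$, and the polar part of $r_u$ at $z$ is that of this pulse. The last condition involves only the derivatives of $P_u$ and $Q_u$ at $z$ up to order $2S$. All these sets therefore have semialgebraic descriptions of polynomial size and degree in boundedly many real variables.

Compute a decomposition adapted to them, with the variables in the order $u,z,a$. The sets $X$ and $X_\lambda$ have finite fibres over $u$. Over a cell contained in $U$, they are consequently unions of graphs of continuous functions. So the poles move continuously over the cell. Each pole either keeps one label, with continuously varying amplitudes, or has no label throughout.

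At the chosen point of each such cell, check whether all poles are labelled and their total cost is at most $(1-\varepsilon)N$. If so, output the corresponding stream. Its generating function is $r_u$, since both vanish at infinity and have the same polar parts. By (3) it is an explanation, and the same holds at every point of the cell. Finally, output the zero stream if $y=0$.

This gives our first main result, which holds for every input.

**Theorem 1.** *Fix a dictionary and $\varepsilon\in(0,1)$. There is a deterministic algorithm which, given any $y\in\mathbb R^N$, uses $N^{O(1)}$ arithmetic operations and comparisons and returns a list of explanations of $y$ of cost at most $(1-\varepsilon)N$. Every explanation within this cost bound is joined to a member of the list by a path of explanations with the same pattern.*

*In particular, the list contains every isolated explanation within the bound. If any explanation meets the bound, the list contains one of least cost.*

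## 5. UNIQUENESS OF THE RECONSTRUCTION

We now show that, almost always, the signal itself is the cheapest member of the list. The argument follows the tangent space approach to identifiability that goes back to Terracini; see [17]. Assume throughout this section that

$$\varepsilon N\ge(2S+6)(S+2). \tag{12}$$

### 5.1. Tangent Streams

Let $x$ be a stream from the dictionary, with local coordinates $(t_k,b_k)$ for its $k$th pulse. Let $T_k$ be the span of the partial derivatives of this pulse.

If the pulse has order $s$, its derivatives in $b_k$ are independent and have order at most $s$, while its derivative in $t_k$ has order $s+1\le S$. Thus $T=\bigoplus_kT_k$ has dimension $\rho$. For a spike, whose position is fixed, the corresponding space is the line it spans.

Let $W_k$ be the space of all pulses at $t_k$ of order at most $S+1$. It has dimension $S+2$ and contains $T_k$.

**Lemma 2.** *Fix the $b_k$ and a set of $E$ sampling instants, with $\rho+E\le(1-\varepsilon)N$. For almost all positions and every index set $I$ with $|I|\le2S+5$, the map $\Pi$ is injective on*

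$$\operatorname{span}\{\text{spikes at the }E\text{ instants}\}\oplus\bigoplus_{k\in I}W_k\oplus\bigoplus_{k\notin I}T_k.$$

*Proof.* The map is injective on the span of the spikes. Add the other summands one at a time. By (12), the trigonometric polynomials of degree at most $M$ annihilated by the earlier summands form a space of dimension at least $S+2$. Choose $S+2$ independent ones. Their Wronskian is a nonzero analytic function. If $t_k$ is not one of its zeros, no nonzero element of $W_k$ annihilates them all, so injectivity is preserved. The earlier summands do not depend on $t_k$, and Fubini's theorem finishes the proof. ∎

**Lemma 3.** *Fix the $b_k$, and let the positions range over an open set on which the conclusion of Lemma 2 holds with $E=0$. Let $v\in T$, and let $w$ be a sum of at most two pulses of order at most $S$. Suppose that $v$, and the positions and amplitudes of $w$, depend analytically on $(t_k)$. If $\Pi v=\Pi w$ identically, then $v=w$.*

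*Proof.* Write $v=\sum_kv_k$ with $v_k\in T_k$. By continuity, it suffices to work on the dense open set where each $v_k$ is locally zero or has locally constant order.

If at most $2S+4$ of the $v_k$ are nonzero, then $v-w$ has at most $2S+6$ pulses, each of order at most $S$. Lemma 1 and (12) give $v=w$.

Otherwise choose a set $I$ of $2S+5$ indices with $v_k\ne0$. For $k\in I$, the pulse of $\partial v/\partial t_k$ at $t_k$ has order one more than $v_k$. Its pulse at any other $t_l$ lies in $T_l$ and has order at most that of $v_l$. These $2S+5$ streams are therefore independent, and so are their samples, by Lemma 2.

Their samples are also those of the streams $\partial w/\partial t_k$. The latter lie in the space of pulses of order at most $S+1$ at two given positions, which has dimension at most $2S+4$. This is a contradiction. ∎

### 5.2. Exact Samples

Let $\rho\le(1-\varepsilon)N$, and let $\Theta$ be the manifold of streams with a given pattern. For use in Section 6.3, we also allow $\Theta$ to be a semialgebraic hypersurface in it, defined by one linear equation in the $b_k$. In both cases $\dim\Theta\ge\rho-1$ and the positions are free.

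Suppose that, for a set of $x\in\Theta$ of positive measure, $\Pi x$ has an explanation $x'\ne x$ of cost at most $\rho$. This relation between $x$ and $x'$ is semialgebraic, and there are finitely many possible patterns. Semialgebraic relations admit semialgebraic selections, which are analytic off a set of lower dimension [13]. We may therefore choose $x'$ analytically, with a fixed pattern, on a nonempty open subset of $\Theta$. We shrink this set whenever necessary. In particular, we assume that the conclusion of Lemma 2 holds on it.

Let $T'$ be the space of tangent streams of $x'$, so that $\dim T'\le\rho$. Differentiate $\Pi x'=\Pi x$ along $\Theta$. Since $\Pi$ is injective on $T$, the kernel of the map

$$T'\longrightarrow\mathbb R^N/\Pi T$$

has dimension at least $\rho-1$. This map thus has rank at most one.

Choose an analytic basis $w_0,w_1,\dots$ of $T'$ consisting of single pulses, and take $w_0=0$ if $T'=0$. After reordering, there are analytic scalars $\mu_j$ and analytic streams $v^{(j)}\in T$ with

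$$\Pi(w_j-\mu_jw_0)=\Pi v^{(j)}.$$

Lemma 3 gives $w_j=v^{(j)}+\mu_jw_0$.

It follows that each $\partial(x-x')/\partial t_k$ has the form $v-\mu w_0$, with $v\in T$ and $\mu$ analytic. Its samples vanish, so Lemma 3 shows that it is zero. With the $b_k$ held fixed, $x'-x$ is therefore a fixed nonzero stream $g$ as the positions vary in a small box.

Choose the positions away from the pulses of $g$ and from the sampling instants. Then $x'=x+g$ contains all the pulses of $x$ and at least one more. Its cost exceeds $\rho$, a contradiction.

### 5.3. Wrong Samples

Suppose that $y$ differs from $\Pi x$ at $E$ instants, with $\rho+E\le(1-\varepsilon)N$. Let $e$ be the stream of spikes with $\Pi e=y-\Pi x$. If no pulse of $x$ is at a sampling instant, then $x+e$ is an explanation of cost $\rho+E$.

By Lemma 2 with $I=\emptyset$, the map from its parameters to its samples has injective differential for almost every $x$. Hence $x+e$ is isolated. The exceptional set of $x$ depends only on the set of wrong instants, and there are finitely many such sets.

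Conversely, suppose that $\rho+E>N$. The map from the $\rho$ parameters of $x$ to any $N-E$ samples is analytic. Off a null set its rank is locally constant and less than $\rho$, so its fibres there have positive dimension.

Combining these observations with Section 5.2 and Theorem 1, we obtain the sampling theorem.

**Theorem 2.** *Fix a dictionary and $\varepsilon\in(0,1)$, and let $N$ satisfy (12). For every pattern with rate of innovation $\rho$, almost every stream $x$ with that pattern has the following properties.*

1. *If $\rho\le(1-\varepsilon)N$, then $x$ is the only explanation of $\Pi x$ of cost at most $\rho$. It is reconstructed in polynomial time as the cheapest member of the list in Theorem 1.*
2. *If $\rho+E\le(1-\varepsilon)N$ and at most $E$ samples are altered in any way, then $x$ is obtained from a member of that list by deleting its spikes.*
3. *If $0\le E\le N$ and $\rho+E>N$, then, for any $E$ sampling instants, a continuum of streams with the same pattern have the same samples as $x$ at all other instants.*

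The algorithm needs neither the pattern nor $E$.

The words "almost every" cannot be dropped. If $M<K\le(1-\varepsilon)N$, all translates of a stream of $K$ equally spaced unit Diracs have the same samples.

## 6. PARTICULAR SIGNAL CLASSES

In this section $\varepsilon$ is fixed and $N$ is sufficiently large.

### 6.1. Streams of Diracs

For the full dictionary, an explanation of cost at most $N$ is always isolated. Indeed, its tangent streams satisfy the hypothesis of Lemma 1, so the differential of the sampling map is injective. The argument of Section 5.3 then needs no further exceptional set. Together with Example 1, this gives two results.

**Corollary 1.** *Fix a finite alphabet of nonzero reals, and let $K\le(1-\varepsilon)N$. For every choice of $K$ amplitudes from the alphabet and almost all positions, the stream of Diracs is reconstructed from its $N$ samples in polynomial time.*

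**Corollary 2.** *Let $2K+E\le(1-\varepsilon)N$. Every stream of $K$ weighted Diracs, none at a sampling instant, belongs to a list computed in polynomial time from its $N$ samples, even if $E$ of them are arbitrarily wrong.*

### 6.2. Multilevel Signals

Let $x$ be piecewise constant with levels in a fixed finite set. Its derivative is a stream of Diracs whose amplitudes are differences of levels. The samples of $x$ give both the mean $\hat x[0]$ and the lowpass coefficients $2\pi im\,\hat x[m]$ of the derivative. Corollary 1 therefore applies.

More generally, let $x$ switch among a fixed finite set of trigonometric polynomials of degree at most $n_0$. Phase-shift and frequency-shift keying with arbitrary switching times are examples. The real differential operator $\prod_{|j|\le n_0}(d/dt-2\pi ij)$ turns $x$ into a stream. Each pulse has amplitudes that are trigonometric polynomials in its position, determined by the two adjacent waveforms.

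These pulses lie on finitely many semialgebraic curves. Removing the finitely many points where distinct curves meet or the order drops gives a dictionary with all $d_\lambda=1$. The coefficients $\hat x[m]$ with $|m|\le n_0$, which the operator removes, are known from the samples.

**Corollary 3.** *Consider signals that switch $K\le(1-\varepsilon)N$ times per period among a fixed finite set of constants or trigonometric polynomials. For every switching sequence and almost all switching times, the signal is reconstructed from its $N$ samples in polynomial time.*

### 6.3. Piecewise Polynomial Signals

Let $x$ have $K\ge2$ pieces of degree at most $R$. Its derivative of order $R+1$ is a stream from the full dictionary with $S=R+1$, of cost at most $K(R+2)$. The samples of this stream and the mean of $x$ are computed from the samples of $x$ as above.

When $K(R+2)\le(1-\varepsilon)N$, the stream is isolated by Section 6.1, so it is on the list. It determines $x$ once the mean is given.

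For fixed knots, the polynomial coefficients correspond linearly and bijectively to the mean together with pulse amplitudes satisfying $\sum_ka_{k,0}=0$. For almost every $x$, all $K$ pulses have order $R$. This is the hypersurface case of Section 5.2.

**Corollary 4.** *Fix $R$, and let $K\ge2$ and $K(R+2)\le(1-\varepsilon)N$. Every periodic piecewise polynomial with $K$ pieces of degree at most $R$ belongs to a list computed in polynomial time from its $N$ samples. Almost every such signal is reconstructed uniquely, from the cheapest explanation.*

A guarantee for every signal requires a list whenever $N<2K(R+1)-1$. The piecewise polynomials on two disjoint sets of $K$ knots span a space of dimension $2K(R+1)-1$, so two different signals then have the same samples.

## 7. CONCLUSION

For every fixed dictionary of algebraically constrained pulses with free positions, slightly more than one sinc sample per degree of freedom reconstructs almost every periodic stream in polynomial time. For list recovery, each wrong sample costs one further degree of freedom. Both counts are optimal up to the factor $1+\varepsilon$.

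The results assume exact arithmetic, and the exponent of the running time grows very quickly as $\varepsilon$ decreases. We make no claim about noise that affects all samples. Stability under such noise, and algorithms of practical speed at these rates, remain open.
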